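# Alternating Proximal Algorithms Beyond Pairwise Coupling. A Sharp Criterion for Weak Convergence in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

This paper concerns the algorithm

$$x_{i,k}=\operatorname{argmin}\Big\{f_i(\xi)+\tfrac12Q(x_{1,k},\dots,x_{i-1,k},\xi,x_{i+1,k-1},\dots,x_{n,k-1})+\tfrac{\alpha_k}{2}\|\xi-x_{i,k-1}\|^2\Big\},\quad i=1,\dots,n,$$

where the $f_i$ are closed convex proper functions on real Hilbert spaces, $Q$ is a continuous nonnegative quadratic form, and $L=\sum f_i+\frac12Q$ attains its minimum. Attouch, Bolte, Redont and Soubeyran proved weak convergence, for constant $\alpha_k$, when $Q$ is a sum of nonnegative forms in two variables each. We attach to an arbitrary $Q$ a modulus $\kappa$, which measures the asymmetry of a sweep along the directions where $Q$ is small. If $(\alpha_k)$ is positive and nondecreasing, $\sum1/\alpha_k=+\infty$, and

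$$\sum_k\frac{\kappa(1/k)^2}{k\,\alpha_k^2}<+\infty,$$

then the iterates converge weakly to a minimum point of $L$.

For $\alpha_k=\alpha_*(\log k)^\beta$ with $\beta\ge0$, which includes constant costs, this condition is also necessary for each individual $Q$, once $Q$ is repeated on countably many copies of the spaces. If the series diverges, suitable functions $f_i$ on these larger spaces send the iterates to infinity. Finally, any $\beta>1/2$ gives weak convergence for all convex couplings with Lipschitz gradient, whereas $\beta=1/2$ does not.

*Keywords:* Convex optimization, alternating minimization, proximal algorithm, quadratic coupling, costs-to-move, weak convergence, Dini condition

*Mathematics Subject Classification:* 65K05, 46N10, 49M27, 90C25

## 1. Introduction

### 1.1. Problem statement

Consider the problem

$$\min\Big\{L(x)=f(x)+\tfrac12Q(x):\ x\in\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n\Big\},\qquad f(x)=\sum_{i=1}^nf_i(x_i),$$

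under the assumptions

$$(\mathcal H)\ \begin{cases}\text{- the }\mathcal X_i\text{ are real Hilbert spaces;}\\ \text{- the }f_i:\mathcal X_i\to\mathbb R\cup\{+\infty\}\text{ are closed, convex and proper;}\\ \text{- }Q(x)=\langle Gx,x\rangle,\text{ with }G\text{ bounded, self-adjoint and nonnegative;}\\ \text{- }\operatorname{argmin}L\ne\emptyset.\end{cases}$$

Given $x_0\in\mathcal X$ and positive cost-to-move coefficients $(\alpha_k)_{k\ge1}$, the $k$-th sweep computes, for $i=1,\dots,n$ in turn,

$$(\mathcal A)\quad x_{i,k}=\operatorname*{argmin}_{\xi\in\mathcal X_i}\Big\{f_i(\xi)+\tfrac12Q(x_{1,k},\dots,x_{i-1,k},\xi,x_{i+1,k-1},\dots,x_{n,k-1})+\tfrac{\alpha_k}{2}\|\xi-x_{i,k-1}\|^2\Big\}.$$

Building on [1, 6], Attouch, Bolte, Redont and Soubeyran [2, Theorems 2.1 and 3.1] showed that, with constant costs, $(x_k)$ converges weakly to a minimum point of $L$ if $n=2$. More generally they showed this when $Q$ is *pairwise*, that is,

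$$Q(x)=\sum_{i<j}Q_{ij}(x_i,x_j)$$

with continuous nonnegative quadratic forms $Q_{ij}$. Our purpose is to find the exact hypothesis that should replace this one.

### 1.2. Description of the criterion

Write $G=(G_{ij})=D+U+U^*$, where $D$ is block diagonal and $U$ is strictly block upper triangular. Set

$$K=\tfrac12(U-U^*),\qquad\text{so that}\qquad U=\tfrac12(G-D)+K.\tag{1}$$

The skew-adjoint operator $K$ records the order in which the variables are visited. Define

$$\kappa(\varepsilon)=\sup\{\langle Ku,v\rangle:\ \|u\|\le1,\ \|v\|\le1,\ Q(u)\le\varepsilon,\ Q(v)\le\varepsilon\}.$$

This function is nondecreasing and bounded by $\|K\|$. The criterion is

$$(\mathcal C)\qquad\sum_{k\ge1}\frac{\kappa(1/k)^2}{k\,\alpha_k^2}<+\infty.$$

For constant costs it is the square Dini condition $\int_0^1\kappa(\varepsilon)^2\,d\varepsilon/\varepsilon<+\infty$. Pairwise couplings satisfy $\kappa(\varepsilon)=O(\sqrt\varepsilon)$, while $(\mathcal C)$ tolerates a merely logarithmic decay.

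To state necessity we need enough dimensions. The *amplification* of $Q$ is the form

$$\widehat Q(x)=\sum_{l\in\mathbb N}Q(x^l)\qquad\text{on }\ \ell^2(\mathbb N;\mathcal X_1)\times\dots\times\ell^2(\mathbb N;\mathcal X_n).$$

For instance, a nonnegative form $\sum q_{ij}\langle x_i,x_j\rangle$ on $n$ copies of a separable infinite dimensional Hilbert space is the amplification of a form on $\mathbb R^n$.

**Theorem 1.1.** *Let $Q$ be a continuous nonnegative quadratic form on $\mathcal X$. Let $(\alpha_k)$ be positive and nondecreasing, with $\alpha_k=\alpha_*(\log k)^\beta$ for large $k$, where $\alpha_*>0$ and $\beta\ge0$. The following are equivalent.*

1. *Condition $(\mathcal C)$ holds.*
2. *For all closed convex proper $f_i$ on $\ell^2(\mathbb N;\mathcal X_i)$ such that $f+\frac12\widehat Q$ attains its minimum, every sequence generated by $(\mathcal A)$ with coupling $\widehat Q$ converges weakly to a minimum point.*
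3. *For all such $f_i$, every such sequence is bounded.*

Sufficiency is proved in Section 2, where neither amplification nor the logarithmic form of the costs is needed. That section also treats nonquadratic couplings. Necessity is proved in Section 3, and Section 4 contains examples. We do not claim that $(\mathcal C)$ is necessary for a fixed finite dimensional problem, and we do not extend the monotone operator results of [2].

### 1.3. Link with earlier work

In Hilbert spaces, general couplings have been handled by changing the algorithm. Attouch, Briceño-Arias and Combettes [5] update the variables in parallel, and Combettes and Pesquet [10] select them at random. Chow, Wu and Yin [9] keep a cyclic order, in a fixed point setting, with step sizes of order $k^{-1/2}$. In Theorem 2.3 below the steps $1/\alpha_k$ need only decrease logarithmically. Pairwise interactions also underlie the accelerated schemes of Chambolle and Pock [8].

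In finite dimension, bounded proximal Gauss–Seidel sequences converge under the Kurdyka–Łojasiewicz inequality [3, 4]. The usual $O(1/k)$ estimates for the values involve the size of a sublevel set; see [13], and [14] for worst case studies. Neither hypothesis is made here.

On the negative side, Bolte and Pauwels [7] showed that alternating minimization without costs-to-move can fail to converge for a smooth convex function. A sweep of $(\mathcal A)$ is a proximal step with relative error $O(1/\alpha_k)$. The classical theory of such steps asks for summable errors [17], and a fixed relative error can destroy convergence even for a subdifferential [11]. In our problem the errors cannot be chosen freely, since $Q$ dictates them, and the task is to decide for which $Q$ they are harmful.

Several tools are borrowed. The energy of Section 2 is the classical one of the proximal method, see [12]. Absorbing a symmetric part of the coupling into the norm before applying Opial's lemma [15] is the idea of [2]. Recovering a convex function as a supremum of affine functions follows Rockafellar [16].

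Throughout, $c$ and $C$ denote positive constants that may change from line to line.

## 2. Sufficiency of the criterion.

### 2.1. The quadratic case.

Set $\lambda_k=1/\alpha_k$, $t_k=\lambda_1+\dots+\lambda_k$ and $d_k=x_k-x_{k-1}$. A sweep of $(\mathcal A)$ is equivalent to the inclusion

$$-Gx_k-(\alpha_k-U)d_k\in\partial f(x_k).\tag{2}$$

**Theorem 2.1.** *Assume $(\mathcal H)$ and $(\mathcal C)$, with $(\alpha_k)$ nondecreasing and $t_k\to+\infty$. Then every sequence generated by $(\mathcal A)$ converges weakly to a minimum point $x_\infty$ of $L$. Moreover $f_i(x_{i,k})\to f_i(x_{i,\infty})$ for each $i$, $Q(x_k-x_\infty)\to0$, and*

$$L(x_k)-\min L=o(1/t_k),\qquad\sum_kk\|x_k-x_{k-1}\|^2<+\infty.\tag{3}$$

**Proof.** Fix $z\in\operatorname{argmin}L$ and put

$$y_k=x_k-z,\qquad r_k=L(x_k)-\min L,\qquad\mathcal E_k=t_kr_k+\|y_k\|^2\qquad(k\ge1).$$

**a. An energy inequality.** The subgradient inequality in each of the $n$ subproblems gives $r_k+\alpha_k\|d_k\|^2\le r_{k-1}$. Since $t_{k-1}\alpha_k\ge k-1$,

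$$t_kr_k-t_{k-1}r_{k-1}\le\lambda_kr_k-(k-1)\|d_k\|^2.$$

By (2), $e_k-\alpha_kd_k\in\partial L(x_k)$ with $e_k=Ud_k$. Hence $r_k\le\langle e_k-\alpha_kd_k,y_k\rangle$, which reads

$$\|y_k\|^2-\|y_{k-1}\|^2+\|d_k\|^2+2\lambda_kr_k\le2\lambda_k\langle e_k,y_k\rangle.$$

Adding, we get for $k\ge2$

$$\mathcal E_k-\mathcal E_{k-1}+\lambda_kr_k+k\|d_k\|^2\le2\lambda_k\langle e_k,y_k\rangle.\tag{4}$$

Also, $-Gz\in\partial f(z)$ implies

$$Q(y_k)\le2r_k\le2\mathcal E_k/t_k.\tag{5}$$

**b. A splitting of $U$.** Let $\varepsilon_k=2^{-j}$ for $4^j\le k<4^{j+1}$, so that $\varepsilon_k\ge k^{-1/2}$. Let $E_k$ be the spectral projector of $G$ for $[0,\varepsilon_k]$, and let $E_k'=\mathrm{Id}-E_k$. Then

$$\|E_kKE_k\|\le\kappa(\varepsilon_k).\tag{6}$$

By (1), $U=S_k+N_k$, where

$$S_k=\tfrac12(G-D)+E_kKE_k'-E_k'KE_k,\qquad N_k=E_kKE_k+E_k'K(\mathrm{Id}+E_k).$$

The $S_k$ are self-adjoint and uniformly bounded, and $S_k=S_{k-1}$ unless $k$ is a power of 4. We have $\|E_j'y\|^2\le Q(y)/\varepsilon_j$ and $t_k\ge k\lambda_k$. So (5) yields, for $j\in\{k,k+1\}$,

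$$\lambda_k\|E_j'y_k\|\le Ck^{-1/4}\mathcal E_k^{1/2},\qquad\lambda_k\big|\langle(S_j+\tfrac12D)y_k,y_k\rangle\big|\le Ck^{-1/4}\mathcal E_k.\tag{7}$$

**c. The corrected energy.** Put $V_k=\mathcal E_k-\lambda_k\langle S_ky_k,y_k\rangle$. Since $D\ge0$, (7) shows that $V_k\ge\frac12\mathcal E_k$ for large $k$. Insert in (4) the identity

$$2\langle S_kd_k,y_k\rangle=\langle S_ky_k,y_k\rangle-\langle S_ky_{k-1},y_{k-1}\rangle+\langle S_kd_k,d_k\rangle.$$

The result is

$$\begin{aligned}V_k-V_{k-1}+\lambda_kr_k+k\|d_k\|^2\le{}&\lambda_k\langle S_kd_k,d_k\rangle+2\lambda_k\langle N_kd_k,y_k\rangle\\&+\langle(\lambda_{k-1}S_{k-1}-\lambda_kS_k)y_{k-1},y_{k-1}\rangle.\end{aligned}$$

For large $k$ the first term on the right is at most $\frac k4\|d_k\|^2$. By (6) and (7), the second is at most

$$2\|d_k\|\big(\lambda_k\kappa(\varepsilon_k)+Ck^{-1/4}\big)\mathcal E_k^{1/2}\le\frac k4\|d_k\|^2+C\Big(\frac{\lambda_k^2\kappa(\varepsilon_k)^2}{k}+k^{-3/2}\Big)\mathcal E_k.$$

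By (7) at rank $k-1$, the third is at most $C(\lambda_{k-1}-\lambda_k)\mathcal E_{k-1}$, plus $Ck^{-1/4}\mathcal E_{k-1}$ when $k$ is a power of 4. Furthermore

$$\sum_k\frac{\lambda_k^2\kappa(\varepsilon_k)^2}{k}\le3\sum_j\lambda_{2^j}^2\kappa(2^{-j})^2<+\infty,$$

by $(\mathcal C)$ and Cauchy's condensation test. Thus, for large $k$,

$$V_k-V_{k-1}+\lambda_kr_k+\frac k2\|d_k\|^2\le\theta_k(V_k+V_{k-1}),\qquad\theta_k\ge0,\quad\sum\theta_k<+\infty.\tag{8}$$

**d. Conclusion.** By (8), $V_k\le\frac{1+\theta_k}{1-\theta_k}V_{k-1}$ for large $k$, so $(V_k)$ and $(\mathcal E_k)$ are bounded. The right side of (8) is therefore summable. It follows that $V_k$ converges and that $\sum\lambda_kr_k$ and $\sum k\|d_k\|^2$ are finite. As $(r_k)$ is nonincreasing, $(t_k-t_j)r_k\le\sum_{l>j}\lambda_lr_l$ for $k>j$, whence $t_kr_k\to0$. This proves (3), and shows that all weak cluster points of $(x_k)$ minimize $L$.

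Let $\lambda_\infty=\lim\lambda_k$. By (7) and the convergence of $V_k$, the quantity

$$\|x_k-z\|^2+\tfrac{\lambda_\infty}2\langle D(x_k-z),x_k-z\rangle$$

has a limit for each $z\in\operatorname{argmin}L$. It is the squared distance to $z$ in an equivalent Hilbert norm. Opial's lemma [15] states that a sequence converges weakly if its distance to each point of a nonempty set converges and its weak cluster points lie in that set. So $x_k\rightharpoonup x_\infty\in\operatorname{argmin}L$.

Taking $z=x_\infty$ in (5) gives $Q(x_k-x_\infty)\to0$. Hence $Q(x_k)\to Q(x_\infty)$ and $f(x_k)\to f(x_\infty)$. Each $f_i$ is weakly lower semicontinuous, so each term of $f$ converges. ∎

**Remark 2.2.** The modulus $\kappa$ entered only through (6), and amplification does not change the operator norm in (6). So condition $(\mathcal C)$ for $Q$ gives the conclusions of Theorem 2.1 for $\widehat Q$ as well. This is the implication $1\Rightarrow2$ of Theorem 1.1. The implication $2\Rightarrow3$ holds because weakly convergent sequences are bounded.

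### 2.2. The case of a smooth coupling.

**Theorem 2.3.** *In $(\mathcal H)$ and $(\mathcal A)$, replace $\frac12Q$ by a convex function $\Psi:\mathcal X\to\mathbb R$ with Lipschitz continuous gradient. Let each sweep visit every variable once, in an order that may depend on $k$. Suppose that $(\alpha_k)$ is nondecreasing, $t_k\to+\infty$ and $\sum1/(k\alpha_k^2)<+\infty$. Then $(x_k)$ converges weakly to a minimum point of $L=f+\Psi$, and (3) holds.*

**Proof.** Let $e_{i,k}$ be $\nabla_i\Psi(x_k)$ minus the value of $\nabla_i\Psi$ just after the update of variable $i$ in sweep $k$. Then $e_k-\alpha_kd_k\in\partial L(x_k)$ and $\|e_k\|\le C\|d_k\|$. Inequality (4) holds with the same proof, and its right side is at most $\frac k2\|d_k\|^2+C\lambda_k^2\mathcal E_k/k$. This is (8) with $V_k=\mathcal E_k$. We conclude as in step **d**, using the original norm. ∎

In particular, costs $\alpha_*(\log k)^\beta$ with $\beta>1/2$ give weak convergence and $L(x_k)-\min L=o((\log k)^\beta/k)$.

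## 3. Necessity of the criterion.

The next statement completes the proof of Theorem 1.1.

**Theorem 3.1.** *Let $Q$ and $(\alpha_k)$ be as in Theorem 1.1, and suppose that $(\mathcal C)$ fails. There exist closed convex functions $f_i:\ell^2(\mathbb N;\mathcal X_i)\to[0,+\infty]$ with $f_i(0)=0$, and a sequence generated by $(\mathcal A)$ with coupling $\widehat Q$, such that $\|x_k\|\to+\infty$.*

For such functions, $0$ is a minimum point. The construction has three stages. We first find directions along which one or two leading variables drag the others at almost no cost in $Q$. We then build an unbounded curve for the leading variables, together with a convex function that drives it. Finally we solve for the other variables and obtain an exact orbit.

Put

$$\kappa_m=\kappa(e^{-2^m}),\qquad g_m=2^{(1-2\beta)m}\kappa_m^2.$$

The terms of $(\mathcal C)$ with $2^m\le\log k<2^{m+1}$ add up to at most $Cg_m$. Hence $\sum g_m=+\infty$.

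### 3.1. Directions of weak coupling.

Let $\mathcal Z_i$ be the sum of $4n+1$ copies of the complexification of $\mathcal X_i$, and let $\mathcal Z=\prod\mathcal Z_i$. The Hermitian product $(\cdot,\cdot)$ is linear in its first argument. The operators $G,D,U,K$ act copy by copy, and $Q(\zeta)=(G\zeta,\zeta)$. For $\tau\in\mathbb C^n$ we write $\tau\zeta=(\tau_i\zeta_i)_i$. The indicator vector of $P\subset\{1,\dots,n\}$ is $\mathbf 1_P$, and $\mathbf 1=(1,\dots,1)$.

Suppose given a constant $c_0>0$, a nonempty set $J$ of indices, and disjoint sets of indices $P_a\ni a$ for $a\in J$. Write

$$\zeta^a=\mathbf 1_{P_a}\zeta,\qquad I(\zeta)=\{i\notin J:\zeta_i\ne0\}.$$

We call $\zeta\in\mathcal Z$ a *mode with parameters* $(\bar\alpha,b,\varepsilon,\delta)$ if $\zeta=\sum_{a\in J}\zeta^a$ and, for every $a\in J$:

- **(M1)** $\|\zeta_a\|\ge c_0$, $\|\zeta\|\le1/c_0$ and $Q(\zeta^a)\le\varepsilon$;
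- **(M2)** $Q(\tau\zeta)\ge\delta|\tau|^2$ for all $\tau\in\mathbb C^n$ supported in $I(\zeta)$;
- **(M3)** $((\bar\alpha+\frac12D)\zeta^a,\zeta^a)=\bar\alpha$ and $-(K\zeta,\zeta^a)=\mathrm i\,\bar\alpha b$.

**Lemma 3.2.** *One can choose $c_0$, $J$, $(P_a)$, a set $\mathbb M\subset\mathbb N$ with $\sum_{m\in\mathbb M}g_m=+\infty$, and numbers $\delta_m>0$ with $\log\delta_m=o(2^m)$, such that for every $\bar\alpha\ge\alpha_*$ there are modes with the following parameters:*

*(i) $(\bar\alpha,0,\varepsilon,c_0)$, for every $\varepsilon>0$;*

*(ii) $(\bar\alpha,b,e^{-c_02^m},\delta_m)$, for every $m\in\mathbb M$ and $0\le b\le c_0\kappa_m/\bar\alpha$.*

**Proof. a. Extractions.** Start from $\mathbb M=\{m:\kappa_m\ge2^{-m}\}$, on which $\sum g_m$ still diverges. Any sequence indexed by $\mathbb M$ in a compact metric space converges along a subset on which the sum still diverges. Indeed, by compactness there is a point all of whose neighbourhoods carry an infinite sum. It suffices to take successive finite sets of indices, each with sum at least 1, in shrinking neighbourhoods of that point. We shall make finitely many such extractions, keeping the name $\mathbb M$.

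Call a bounded nonnegative sequence *negligible* if it is $O(e^{-c2^m})$ for some $c>0$, and *appreciable* if its logarithm is $o(2^m)$. After an extraction, any given bounded nonnegative sequence is of one of these two types. The index $m$ is mostly omitted below.

**b. A partition of the variables.** Choose $u,v$ in the unit ball of $\mathcal X$ with

$$Q(u),\,Q(v)\le e^{-2^m},\qquad\langle Ku,v\rangle\ge\kappa_m/2.$$

Let $Y=\prod_i\operatorname{span}(u_i,v_i)$. We may suppose that $\dim Y\le2n$ is constant, and that each of the ordered eigenvalues of $Q|_Y$ is negligible or appreciable. Let $\Pi$ be the orthogonal projector of $Y$ associated with the negligible ones. On $Y$ and on its complexification,

$$\delta'\|x-\Pi x\|^2\le Q(x)\le\|G\|\,\|x-\Pi x\|^2+\varepsilon'\|x\|^2,\tag{9}$$

with $\delta'$ appreciable and $\varepsilon'$ negligible. So, for bounded $x$, $Q(x)$ is negligible if and only if $\|x-\Pi x\|$ is.

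We may also suppose that the Hilbert–Schmidt norm $\|\Pi_{ij}\|_2$ of each block of $\Pi$ is negligible or appreciable. Join $i$ and $j$ in the second case. For each connected component $P$ of this graph, the commutator of $\Pi$ and $\mathbf 1_P$ has negligible norm. Hence multiplication by $\mathbf 1_P$ preserves the bounded vectors of $Y$ on which $Q$ is negligible.

Expanding $\langle Ku,v\rangle$ and extracting, we find fixed components $P,P'$, possibly equal, such that $\tilde u=\mathbf 1_Pu$ and $\tilde v=\mathbf 1_{P'}v$ satisfy

$$\langle K\tilde u,\tilde v\rangle\ge\kappa_m/(2n^2).\tag{10}$$

In particular $\|\tilde u\|\ge c2^{-m}$, while $\|\tilde u-\Pi\tilde u\|$ is negligible. Thus $\|\mathbf 1_P\Pi\|\to1$. After extraction, a fixed $a\in P$ satisfies $\|\mathbf 1_{\{a\}}\Pi\|_2\ge c$. Choose $a'\in P'$ likewise, with $a'=a$ if $P'=P$. Set $J=\{a,a'\}$, $P_a=P$ and $P_{a'}=P'$.

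**c. Vectors satisfying (M2).** Let $(\mathsf e_l)$ be an orthonormal basis of $Y$. For $a\in J$, define the real vector

$$\Lambda^a=(\mathbf 1_{P_a}\Pi\mathsf e_l)_l\in\mathcal X^{2n},$$

completed by zeros if necessary. It is bounded, its $a$-th block has norm at least $c$, and $Q(\Lambda^a)$ is negligible. If $\tau\in\mathbb C^n$ is supported in $P_a\setminus\{a\}$, then (9) gives

$$Q(\tau\Lambda^a)\ge\delta'\big(\|\tau\Pi\|_2^2-\|\Pi\tau\Pi\|_2^2\big)=\frac{\delta'}2\sum_{i,j}\|\Pi_{ij}\|_2^2\,|\tau_i-\tau_j|^2\ge\delta''|\tau|^2.\tag{11}$$

Here $\delta''$ can be taken appreciable, because $P_a$ is connected and $\tau_a=0$.

**d. Modes of type (ii).** Let $\theta\in[0,1]$. Form $\zeta$ by placing $\theta(\tilde u+\mathrm i\tilde v)$ in the first copy, and the vectors $\Lambda^a$, $a\in J$, in separate groups of $2n$ further copies. Then multiply each $\zeta^a$ by the number $c_a>0$ that ensures the first identity in (M3). These numbers are continuous in $\theta$. They lie between two positive constants independent of $m$, $\theta$ and $\bar\alpha\ge\alpha_*$.

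Now (M1) holds with a negligible $\varepsilon$, and (M2) follows from (11). Since $\langle Kx,x\rangle=0$ for real $x$, only the first copy contributes to $(K\zeta,\zeta^a)$. Consequently

$$-(K\zeta,\zeta^a)=-(K\zeta,\zeta^{a'})=\mathrm i\,\frac{2}{|J|}\,\theta^2c_ac_{a'}\langle K\tilde u,\tilde v\rangle.$$

By (10) and continuity, the coefficient of $\mathrm i$ takes every value in $[0,c\kappa_m]$.

**e. Modes of type (i).** Fix $a\in J$. Consider the bounded sequences $(z^l)$ in $\mathcal X^{2n}$ such that $Q(z^l)\to0$ and $\inf_l\|z^l_a\|>0$. By step **c**, one of them is supported in $P_a$. Take one supported in a minimal subset $P^0$ of $P_a$.

Along a subsequence, the quadratic forms $\tau\mapsto Q(\tau z^l)$ on $\mathbb R^n$ converge. Suppose that the limit vanishes at some $\tau$ supported in $P^0\setminus\{a\}$, with $\tau_j\ne0$. Then $(\mathbf 1-\tau/\tau_j)z^l$ is a sequence of the same kind supported in $P^0\setminus\{j\}$, contrary to minimality. So, for large $l$,

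$$Q(\tau z^l)\ge c|\tau|^2\qquad\text{for all }\tau\text{ supported in }P^0\setminus\{a\}.$$

This extends to complex $\tau$ by separating real and imaginary parts.

For each $a\in J$, place such a vector, with $l$ large, in its own group of $2n$ copies. Normalize as in step **d**. This gives a mode with $b=0$, with $\varepsilon$ as small as desired, and with $\delta$ bounded below. To finish, take $c_0$ small and remove finitely many elements of $\mathbb M$. ∎

### 3.2. An unbounded curve and its potential.

Let $H=L^2(\mathbb R_+;\mathbb C)$, with the real inner product $\langle\xi,\xi'\rangle=\operatorname{Re}\int\xi\overline{\xi'}$. Fix $\psi\in C^\infty(\mathbb R)$ which is positive on $(0,1)$, zero elsewhere, symmetric about $1/2$, nonincreasing on $[1/2,1]$, and such that $\int\psi^2=1$. Set

$$\phi(u)=e^{\mathrm iu}\psi(u),\qquad\nu=\int|\phi'|^2,\qquad\Phi(\sigma)=\phi(\sigma-\cdot)\in H.$$

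When $\sigma\ge1$ and $\sigma+u\ge1$,

$$\langle\Phi(\sigma),\Phi(\sigma+u)\rangle=R(u):=\cos u\int\psi(v)\psi(v+u)\,dv.$$

The integral is positive and nonincreasing on $[0,1)$, being a convolution of symmetric decreasing functions. Hence $R'<0$ on $(0,1)$. Also $R'(0)=0$ and $R''(0)=-\nu$.

**The time scale.** For $t\ge e$ write $s=\log t$ and $\alpha(t)=\alpha_*s^\beta$. Dots denote derivatives in $t$. Fix $p\in(1/2,1)$, with $2p<1+\beta$ if $\beta>0$. Put

$$s_m=\frac{c_02^m}8,\qquad\omega_m=\min\Big\{s_m^{-1/2},\ \frac{c_0\kappa_m}{27\nu\,\alpha(e^{2s_m})}\Big\}.$$

Then $s_m\omega_m^2\ge\min\{1,cg_m\}$. Since $\sum s_m^{1-2p}<+\infty$, we may shrink $\mathbb M$ so that

$$s_m\ge1\ \text{ and }\ \omega_m\ge s_m^{-p}\ \text{ for }m\in\mathbb M,\qquad\sum_{m\in\mathbb M}s_m\omega_m^2=+\infty.\tag{12}$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(1,2)$ and equal to 1 on $[5/4,7/4]$. Define

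$$\omega(s)=s^{-p}+\sum_{m\in\mathbb M}\omega_m\chi(s/s_m),\qquad\sigma(t)=\int_1^{\log t}\omega(s)\,ds.$$

All derivatives of $\omega$ are bounded on $[1,+\infty)$, and

$$s^{-p}\le\omega\le3s^{-1/2},\qquad\omega'=O(1/s)=o(\omega),\qquad\dot\sigma=\omega/t.\tag{13}$$

For $j\ge0$ define $T_j$ by $\sigma(T_j)=j$. On the cell $[j,j+1)$ set

$$b(y)=b_j=\begin{cases}27\nu\omega_m&\text{if }[\log T_j,\log T_{j+2}]\subset[\frac54s_m,\frac74s_m]\text{ for some }m\in\mathbb M,\\0&\text{otherwise.}\end{cases}$$

The support of $\Phi(\sigma(t))$ meets cell $j$ only if $T_j\le t\le T_{j+2}$. So $0\le b\le27\nu\omega(s)$ on that support.

**The curve.** Define

$$h(t)=\int_0^\infty b(y)\psi(\sigma(t)-y)^2dy-2\nu\omega(s),\qquad\rho(t)=\exp\int_e^th\dot\sigma,\qquad\gamma(t)=\rho(t)\Phi(\sigma(t)).$$

Extended by $0$ for $t\le e$, the curve $\gamma$ is smooth. We have $h=O(\omega)$, $\dot h=o(1/t)$ and $\dot\rho/\rho=o(1/t)$. The derivatives of $\sigma$ and $\log\rho$ with respect to $s$, of any positive order, are bounded. Therefore

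$$\dot\gamma=\frac{\rho\omega}t(\Phi'+h\Phi),\qquad\|\gamma^{(l)}(t)\|\le t^{-l+o(1)}\quad(0\le l\le3),\tag{14}$$

where $\Phi$ and $\Phi'$ are evaluated at $\sigma(t)$.

Let $m\in\mathbb M$ be large. At least $\frac12\omega_ms_m-3\ge\frac13\omega_ms_m$ cells are attached to $m$ in the definition of $b$. On $[s_m,2s_m]$ we have $\omega\le2\omega_m$. So, as $s$ runs over this interval, the first term of $h$ adds at least $9\nu s_m\omega_m^2$ to $\log\rho$, and the second removes at most $8\nu s_m\omega_m^2\le8\nu$. Outside these intervals the total loss is at most $2\nu\int_1^\infty s^{-2p}ds<+\infty$. By (12),

$$\|\gamma(t)\|=\rho(t)\to+\infty,\tag{15}$$

the equality holding for $t\ge T_1$.

**Lemma 3.3.** *Let $\mu=\alpha\rho\omega/t$, and let $w(t)=-\mu(t)\big(\Phi'(\sigma(t))+z(t)\big)$ for large $t$. Suppose that $z$ is of class $C^1$ with values in $H$, that $z(t)$ vanishes on $(\sigma(t),+\infty)$, and that*

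$$z=h\Phi+\mathrm ib\Phi'+o(\omega),\qquad\dot z=o(1/t)\qquad\text{in }H.\tag{16}$$

*Then there is a Lipschitz convex function $F:H\to[0,+\infty)$ with $F(0)=0$ and $w(t)\in\partial F(\gamma(t))$ for all large $t$.*

**Proof.** Put $q=\nu\mu\rho\omega$. The logarithmic derivatives of $\mu$ and $q$ are both $(-1+o(1))/t$. We have $\|z\|=O(\omega)$ and

$$\langle\mathrm ib\Phi',\Phi\rangle=-\int b(y)\psi(\sigma-y)^2dy,$$

so that $\langle z,\Phi\rangle=-(2\nu+o(1))\omega$. It follows that

$$\langle w,\gamma\rangle=(2+o(1))q,\qquad-\langle w,\dot\gamma\rangle=(1+o(1))\frac qt,\qquad\dot w=\frac\mu t(\Phi'+o(1)).\tag{17}$$

Set $\varphi(t)=-\int_t^\infty\langle w,\dot\gamma\rangle=(1+o(1))q(t)$, and introduce the affine functions

$$\ell_t(\xi)=\varphi(t)+\langle w(t),\xi-\gamma(t)\rangle=\langle w(t),\xi\rangle-(1+o(1))q(t).\tag{18}$$

We claim that, for $t_*$ large enough,

$$\ell_t(\gamma(r))\le\varphi(r)\qquad\text{for all }r,t\ge t_*.\tag{19}$$

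Fix $u_0\in(0,1)$ such that $-R''\ge\nu/2$ on $[-u_0,u_0]$, and let $u=\sigma(r)-\sigma(t)$.

*Case $|u|\le u_0$.* We have

$$\varphi(r)-\ell_t(\gamma(r))=\int_t^r\!\int_t^{r'}\langle\dot w(t'),\dot\gamma(r')\rangle\,dt'\,dr'.$$

By (14) and (17), the integrand is a positive multiple of $-R''(\sigma(r')-\sigma(t'))+o(1)$. So the integral is nonnegative, whatever the order of $r$ and $t$.

*Case $u\ge u_0$.* We show that $\ell_t(\gamma(r))\le0$, starting from

$$\langle w(t),\gamma(r)\rangle=\mu(t)\rho(r)\big(R'(u)-\langle z(t),\Phi(\sigma(r))\rangle\big).$$

For $u\ge1$ this vanishes, by the supports. For $u\le1$ we have $\rho(r)=(1+o(1))\rho(t)$, and the support condition on $z$ gives

$$|\langle z(t),\Phi(\sigma(r))\rangle|\le C\omega(\log t)\Big(\int_u^1\psi^2\Big)^{1/2}.$$

Fix $u_1\in(u_0,1)$ such that this bound is at most $\frac\nu2\omega(\log t)$ for $u\ge u_1$. For $u\in[u_1,1]$ we get $\langle w(t),\gamma(r)\rangle\le(\frac12+o(1))q(t)$. On $[u_0,u_1]$ we have $R'\le-c$, so $\langle w(t),\gamma(r)\rangle\le0$. In each situation (18) gives $\ell_t(\gamma(r))\le0$.

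*Case $u\le-u_0$.* By (13), $\log(t/r)\ge\frac{u_0}3\sqrt{\log r}$. Hence

$$\frac{\mu(t)}{\mu(r)}\le\Big(\frac rt\Big)^{1/2}\le\exp\Big(-\frac{u_0}6\sqrt{\log r}\Big)=o(\omega(\log r)).$$

Therefore $\ell_t(\gamma(r))\le C\mu(t)\rho(r)=o(q(r))$, uniformly in $t$. This proves (19).

Now let $F=\max\{0,\sup_{t\ge t_*}\ell_t\}$. By (18), $F(0)=0$. The slopes $w(t)$ are bounded, so $F$ is Lipschitz. By (19), $F(\gamma(r))=\varphi(r)=\ell_r(\gamma(r))$, and therefore $w(r)\in\partial F(\gamma(r))$. ∎

### 3.3. Proof of Theorem 3.1.

**a. The subspaces.** A real orthonormal basis of $L^2(\mathbb R_+;\mathbb C^{4n+1})$ identifies $\ell^2(\mathbb N;\mathcal X_i)$ with the real Hilbert space $L^2(\mathbb R_+;\mathcal Z_i)$. The amplified operators then act pointwise in $y\in\mathbb R_+$.

On cell $j$, let $\zeta(y)$ be a fixed mode with parameters

$$\big(\alpha(T_j),\ b_j,\ \varepsilon^{(j)},\ \delta^{(j)}\big),\qquad\varepsilon^{(j)}=T_{j+2}^{-4},\qquad\delta^{(j)}=T_j^{-o(1)}.$$

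If $b_j=0$, it is supplied by Lemma 3.2(i). Otherwise it is supplied by Lemma 3.2(ii), since for the corresponding $m$

$$\alpha(T_j)b_j\le c_0\kappa_m,\qquad e^{-c_02^m}=e^{-8s_m}\le T_{j+2}^{-4},\qquad\log T_j\ge s_m.$$

Define the closed subspaces

$$\mathcal Y_i=\{x_i\in L^2(\mathbb R_+;\mathcal Z_i):\ x_i(y)\in\mathbb C\zeta_i(y)\text{ a.e.}\},\qquad\mathcal Y=\prod_i\mathcal Y_i.$$

For $a\in J$, (M1) shows that $\xi\mapsto\xi\zeta_a$ is an isomorphism of $H$ onto $\mathcal Y_a$.

On each cell define $n\times n$ matrices $B$ and $M(t)$ by

$$(B\tau)_i=\big((G(\tau\zeta))_i,\zeta_i\big),\qquad(M(t)\tau)_i=\big(((\alpha(t)-U)(\tau\zeta))_i,\zeta_i\big).$$

The matrix $B$ is Hermitian and uniformly bounded. By (M1),

$$|B\mathbf 1_{P_a}|+|B\mathbf 1|\le C\sqrt{\varepsilon^{(j)}}\qquad(a\in J).\tag{20}$$

Write $\Delta\xi(t)=\xi(t)-\xi(t-1)$. We look for an orbit of the form

$$x(t)=\xi(t)\zeta,\qquad\xi(t)=\gamma(t)\mathbf 1+\eta(t),$$

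where $\eta(t)(y)\in\mathbb C^n$ is supported in $I=I(\zeta(y))$. The left side of (2) is then $W=-Gx-(\alpha-U)\Delta x$, and pointwise in $y$

$$(W_i,\zeta_i)=w_i,\qquad\text{where }w=-B\xi-M\Delta\xi.\tag{21}$$

**b. The variables outside $J$.** We require $w_i=0$ for $i\notin J$. This is automatic where $\zeta_i=0$. With $B_I,M_I$ denoting principal submatrices, the remaining equations are

$$B_I\eta+M_I\Delta\eta=v,\qquad v=-(B\mathbf 1)_I\gamma-(M\mathbf 1)_I\Delta\gamma.\tag{22}$$

We use the classical energy argument for the Gauss–Seidel method. On cell $j$, with $\delta=\delta^{(j)}$, (M2) gives $B_I\ge\delta$. By (1), the Hermitian part of $M_I+\frac12B_I$ is diagonal, with entries $\alpha\|\zeta_i\|^2+\frac12B_{ii}\ge\delta/2$. Thus $\|(B_I+M_I)^{-1}\|\le1/\delta$.

So the recurrence (22) has a unique solution that is zero for $t\le e$. This solution is smooth in $t$, and $\eta(t)$ vanishes on $(\sigma(t),+\infty)$.

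Consider a homogeneous step $B_I\eta^++M_Id=0$, where $d=\eta^+-\eta^-$, and let $|\cdot|_B$ be the norm defined by $B_I$. Then

$$|\eta^-|_B^2-|\eta^+|_B^2=2\operatorname{Re}\big((M_I+\tfrac12B_I)d,d\big)\ge\delta|d|^2,\qquad\delta|\eta^+|_B^2\le|B_I\eta^+|^2\le C\alpha^2|d|^2.$$

Such a step therefore divides $|\eta|_B^2$ by at least $1+c\delta^2/\alpha^2$. At time $t$ only the cells with $T_j\le t$ are involved, and on them $\delta\ge t^{-o(1)}$ uniformly. Iterating the recurrence, we obtain in $L^2$ norms

$$\|\eta(t)\|\le\Theta(t)\sum_{l\ge0}e^{-l/\Theta(t)}\|v(t-l)\|,\qquad\Theta(t)=t^{o(1)}.$$

This holds for any right side $v$ that vanishes on cell $j$ when $t\le T_j$. Splitting the sum at $l=t/2$ shows that, for bounded $v$ and $A>0$,

$$\|v(t)\|\le t^{-A+o(1)}\quad\Longrightarrow\quad\|\eta(t)\|\le t^{-A+o(1)}.\tag{23}$$

Let $\varepsilon$ be the function equal to $\varepsilon^{(j)}$ on cell $j$. On the supports of $\gamma(t)$, $\gamma(t-1)$ and their time derivatives, $\sqrt\varepsilon\le(t-1)^{-2}$. By (14) and (20), the right side of (22) satisfies

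$$\|v^{(l)}\|\le t^{-1-l+o(1)},\qquad\|\sqrt\varepsilon\,v^{(l)}\|\le t^{-3-l+o(1)}\qquad(l=0,1,2).$$

The functions $\dot\eta$ and $\ddot\eta$ solve the same recurrence, with right sides $\dot v-\dot M_I\Delta\eta$ and $\ddot v-2\dot M_I\Delta\dot\eta-\ddot M_I\Delta\eta$. Moreover $\|M^{(l)}\|\le t^{-l+o(1)}$, and multiplication by $\sqrt\varepsilon$ commutes with the recurrence. Successive applications of (23) give

$$\|\eta^{(l)}\|\le t^{-1-l+o(1)},\qquad\|\sqrt\varepsilon\,\eta^{(l)}\|\le t^{-3-l+o(1)}\qquad(l=0,1,2).\tag{24}$$

**c. The variables in $J$.** Let $a\in J$. Since $w_i=0$ on $P_a\setminus\{a\}$, we have $w_a=\sum_{i\in P_a}w_i$. Hence $w_a=-\pi\dot\gamma+\tilde w$, where

$$\pi=((\alpha(t)-U)\zeta,\zeta^a),\qquad\tilde w=\pi(\dot\gamma-\Delta\gamma)-\mathbf 1_{P_a}^{\mathsf T}(B\xi+M\Delta\eta).$$

By (14), (20) and (24),

$$\|\tilde w\|+t\|\dot{\tilde w}\|\le t^{-2+o(1)}.\tag{25}$$

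On cell $j$, for $T_j\le t\le T_{j+2}$, formula (1) together with (M1) and (M3) gives

$$\frac\pi{\alpha(t)}=1+\frac{(D\zeta^a,\zeta^a)}2\Big(\frac1{\alpha(t)}-\frac1{\alpha(T_j)}\Big)+\mathrm ib_j\frac{\alpha(T_j)}{\alpha(t)}+O(t^{-2}).$$

For these $t$, (13) implies $0\le s-\log T_j\le2s^p$. So $\alpha(T_j)/\alpha(t)\to1$. The difference of reciprocals is zero if $\beta=0$, and is $O(s^{p-1-\beta})=o(s^{-p})$ if $\beta>0$. Thus, uniformly on the support of $\gamma(t)$,

$$\pi/\alpha=1+\mathrm ib+o(\omega),\qquad\partial_t(\pi/\alpha)=O(\dot\alpha/\alpha^2)=o(1/t).\tag{26}$$

By (14), $w_a=-\mu(\Phi'+z)$ with

$$z=\frac\pi\alpha(\Phi'+h\Phi)-\Phi'-\frac{\tilde w}\mu.$$

This function vanishes on $(\sigma(t),+\infty)$. Recall that $\mu=t^{-1+o(1)}$, $\dot\mu=O(\mu/t)$, and that $\dot\sigma$ and $\dot h$ are $o(1/t)$. So (25) and (26) imply (16). Lemma 3.3 provides a function $F_a$ with $w_a(t)\in\partial F_a(\gamma(t))$ for large $t$.

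**d. The functions and the orbit.** For $i\notin J$, let $f_i$ be the indicator function of $\mathcal Y_i$. For $a\in J$, let $f_a(\xi\zeta_a)=F_a(\xi)$ on $\mathcal Y_a$, and $f_a=+\infty$ elsewhere. These functions are closed, convex and nonnegative, and they vanish at $0$.

By (21), $W(t)\in\partial f(x(t))$ for large $t$. Hence $x_k=x(k)$ satisfies (2) for all $k$ beyond some $k_0$. By (M1) and (15),

$$\|x_k\|\ge c_0\|\gamma(k)\|\to+\infty.$$

It remains to define the terms before $x_{k_0}$. The function $f$ is finite and Lipschitz on $\mathcal Y$ and infinite elsewhere. So at each point of $\mathcal Y$ its subdifferential is nonempty and invariant under translation by $\mathcal Y^\perp$. Given $x_k\in\mathcal Y$, choose $x_k^*\in\partial f(x_k)$ and solve

$$\operatorname{proj}_{\mathcal Y}(\alpha_k-U)d=-\operatorname{proj}_{\mathcal Y}(x_k^*+Gx_k),\qquad d\in\mathcal Y.$$

This is possible because the system is block triangular with diagonal $\alpha_k\mathrm{Id}$. Then $x_{k-1}=x_k-d$ lies in $\mathcal Y$, and (2) holds at rank $k$. Doing this for $k=k_0,\dots,1$ produces the initial point. ∎

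## 4. Examples. Application to dynamical games.

### 4.1. Pairwise couplings.

Let $Q=\sum_{i<j}Q_{ij}$ be pairwise, and let $q_{ij}$ be the symmetric bilinear form of $Q_{ij}$. Then

$$2\langle Ku,v\rangle=\sum_{i<j}\Big\{q_{ij}\big((u_i,u_j),(v_i,0)\big)-q_{ij}\big((v_i,v_j),(u_i,0)\big)\Big\}.$$

Since $0\le Q_{ij}\le Q$, the Cauchy–Schwarz inequality gives $\kappa(\varepsilon)\le C\sqrt\varepsilon$. Theorem 2.1 therefore contains Theorems 2.1 and 3.1 of [2].

### 4.2. Couplings with closed range.

If $G$ has closed range, a vector with $Q(u)\le\varepsilon$ lies within $C\sqrt\varepsilon$ of $\ker G$. Thus $\kappa(\varepsilon)=\kappa(0)+O(\sqrt\varepsilon)$. With constant costs, $(\mathcal C)$ then means that $\langle Ku,v\rangle=0$ for all $u,v\in\ker G$.

This is so for the bending energy

$$Q(x)=\sum_{i\in\mathbb Z/n\mathbb Z}\|x_{i-1}-2x_i+x_{i+1}\|^2,\qquad n\ge4,$$

whose kernel is the diagonal. This form is not pairwise. Indeed, each $Q_{ij}$ would have to vanish on the diagonal, forcing $G_{ij}\le0$ for $i\ne j$, whereas $G_{13}$ is a positive multiple of the identity.

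### 4.3. A family crossing the threshold.

In general the kernel does not decide the matter. For $\theta\ge0$, consider on $(\ell^2)^3$ the form

$$Q_\theta(x)=\sum_{m\ge1}\Big\{m^{-\theta}(x_1^m+x_2^m+x_3^m)^2+e^{-m}|x^m|^2\Big\},$$

whose kernel is trivial. We claim that $\kappa(\varepsilon)$ has the exact order $(\log1/\varepsilon)^{-\theta}$ as $\varepsilon\to0$.

For the lower bound, place normalized multiples of $(1,-1,0)$ and $(0,-1,1)$ at the index $m=\lceil\log1/\varepsilon\rceil$. For the upper bound, note that if $Q_\theta(u)\le\varepsilon$, the indices $m\le\frac12\log1/\varepsilon$ carry a squared norm at most $\sqrt\varepsilon$. On the other indices $K$ has norm $O((\log1/\varepsilon)^{-\theta})$.

So, for the coupling $\widehat Q_\theta$ and the costs of Theorem 1.1, the algorithm converges weakly on all solvable problems if and only if $\theta+\beta>1/2$.

### 4.4. A game with aggregate damage.

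Consider the pollution game of [2, Section 4.1] with $n\ge3$ players, whose strategies are now time profiles $x_i\in L^2(0,1)$. Player $i$ has the loss

$$f_i(x_i)+\tfrac12\Big\|\sum_je_jx_j\Big\|^2,\qquad e_j>0,$$

with $f_i$ closed, convex and proper. The Nash equilibria are the minimum points of $L$, and $(\mathcal A)$ is the sequential best response dynamic with costs-to-move.

The coupling is the amplification of a form on $\mathbb R^n$. The kernel of that form contains

$$u=(1/e_1,-1/e_2,0,\dots,0),\qquad v=(0,-1/e_2,1/e_3,0,\dots,0),$$

and $\langle Ku,v\rangle=1/2$. Hence $\kappa(0)>0$. With the costs of Theorem 1.1, play therefore converges weakly to an equilibrium, from every start and for all such $f_i$ admitting one, exactly when $\beta>1/2$. In particular, the range $\beta>1/2$ obtained from Theorem 2.3 cannot be enlarged.
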